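# Deterministic Variable Length Coding over the Two-User Multiple-Access Channel: No General Algorithm Approximates the Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musy introduced the region $\mathcal C_{r_1,r_2}$ of rates achievable over a two-user discrete memoryless multiple-access channel when each message is decoded at its own stopping time. The mean time of the first decision must be at least a fraction $r_k$ of the mean decoding time of message $k$. We study this region for deterministic encoders, without feedback or shared randomness, under the average error criterion. We give an open set of parameters, with $(1,1)$ in its closure, such that for every rational $(r_1,r_2)$ in this set no algorithm approximates the region within a fixed number of bits on all finite channels. For these parameters there is no general single-letter formula with computable cardinality bounds, and no computable sequence of outer bounds converges to the region on all channels. Moreover, one biased coin shared by the transmitters can add arbitrarily many bits per channel use. The proof is a reduction from the undecidability of subgroup tests.

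## I. Introduction

In this paper, we ask whether the rates achievable with variable length codes over a two-user multiple-access channel can be characterized. Each transmitter maps its message to an infinite input sequence, and the receiver decodes message $k$ at a stopping time $N_k$. The rate of a message is its number of bits divided by $E[N_k]$. Musy [15] proposed this model and the region $\mathcal C_{r_1,r_2}$ obtained under the constraints $E[\min(N_1,N_2)]\ge r_kE[N_k]$. He gave a single-letter outer bound. He matched it when $r_1=1$ or $r_2=1$, and in one further case with encoders that make a common random choice. The general case was left open.

One would expect a single-letter answer. The block code region has one, due to Ahlswede [1] and Liao [10]. For distinct but deterministic decoding times, Liu and Erkip [11] showed that a multiple-access block code followed by a single-user block code is optimal.

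We prove that no computable answer exists in general. For all rational $(r_1,r_2)$ in an open set that accumulates at $(1,1)$, no algorithm that takes a finite channel as input approximates $\mathcal C_{r_1,r_2}$ within a fixed number of bits (Theorem 7). Here the encoders are deterministic and the alphabet sizes are not bounded.

The reason is that a deterministic encoder can use a few message bits as a private coin. In our channel, the constraints on the decoding times force transmitter 1 to choose at random among three behaviors. Transmitter 2 does not know the choice, so its codebook faces three different channels. This leads to an entropy characterization problem in the sense of [5]. We design that problem so that its approximate solutions are close to systems of permutations, to which the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [3], [4] applies.

Negative results of this kind are known for other models. Li [9] proved that network coding is undecidable. Leditzky et al. [8] embedded nonlocal games in multiple-access channels, and obtained undecidability for entangled transmitters. Wydaeghe [18] used MIP\*=RE [7] to prove that the capacities of Gaussian relay and interference networks are uncomputable. He also reports recent results for discrete channels, among them that of Peng for relay and one-sided interference channels. Our model has one receiver, which wants both messages, and no relay, feedback or entanglement. Its block code region is computable, so the difficulty comes from the stopping times. Our proof does not use these earlier results. A variable length code may stop early on an event that makes the two messages dependent, and a converse for block codes does not directly cover such an event.

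Section II gives the definitions. Section III treats the entropy problem, and Section IV constructs the channel. We prove an outer bound in Section V, give a coding scheme in Section VI, and derive the main theorem in Section VII. Two lemmas are proved in the appendices.

## II. Definitions

A channel is a transition law $p(y|x_1,x_2)$ on finite alphabets, used without memory. Logarithms are to base 2. The messages $W_1,W_2$ are independent, and $W_k$ is uniform on $\{1,\dots,M_k\}$. A *code* consists of:

- deterministic sequences $\{x_{ki}(W_k)\}_{i\ge1}$, for $k=1,2$;
- stopping times $N_1,N_2\ge1$ of the output sequence, with finite means;
- an estimate of $W_k$ from the first $N_k$ outputs, for $k=1,2$.

Let $N=\min(N_1,N_2)$, and let $P_e$ be the probability that at least one estimate is wrong.

**Definition 1** ([15])**.** The region $\mathcal C_{r_1,r_2}$ is the closure of the set of pairs $(R_1,R_2)$ such that, for every $\epsilon>0$, some code has $P_e<\epsilon$, $\log M_k\ge R_kE[N_k]$ and
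$$E[N]\ge r_kE[N_k],\qquad k=1,2. \tag{1}$$

We measure the region along one ray:
$$C^*=\sup\{x:(r_1x,r_2x)\in\mathcal C_{r_1,r_2}\}.$$

**Definition 2.** Let $c_0\le1/100$ be the positive absolute constant fixed in Appendix B. For $0<d<1/2$ and $0<\eta<c_0d^2$, put
$$\tau_0=1+\frac d{20},\qquad \tau_1=\tau_0+\frac{3d}8,\qquad \tau_2=\tau_0+\frac{3d}{320}(31+4d-4\eta).$$
Let $\Omega$ be the set of the resulting pairs $(r_1,r_2)=(\tau_0/\tau_1,\tau_0/\tau_2)$.

One recovers $d$ from $r_1$, and then $\eta$ from $r_2$, by rational functions. Hence $\Omega$ is open, and its rational points have rational $d$ and $\eta$. Letting $d\to0$ shows that $(1,1)$ is in its closure.

We will use two standard facts about random strings in $\mathcal A^n$.

**(F1)** A law within divergence $\epsilon n$ of a product law can be coupled with it so that at most $n\sqrt\epsilon$ coordinates differ on average. This is Marton's inequality [13].

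**(F2)** Suppose that two strings differ in at most $\epsilon n\le n/2$ coordinates on average. By Fano's inequality, their entropies given any third variable differ by at most $n(h(\epsilon)+\epsilon\log|\mathcal A|)$, where $h$ is the binary entropy.

## III. An Entropy Problem

Fix integers $m'\le m$, a map $f:\{0,1\}^{2m}\to\{0,1\}^{m'}$ and a number $\delta\in(0,1/2]$. A *site* $i$ holds bits $U_{ij}$ and $V_{ij}$ for $1\le j\le m$. We call $j$ a *port*.

A random state $\Sigma_i$ reveals each bit of the site independently, with probability $s_j=\delta j/m$ for a bit of port $j$. Let $A_i\in\{0,1\}^{2m}$ be the content of the site with the unrevealed bits set to zero. Let $B_i=f(U_i,V_i)$ if all $2m$ bits are revealed, and let $B_i$ be empty otherwise. Thus $B_i$ is a function of $(A_i,\Sigma_i)$. Put
$$h_A=\sum_j(2s_j-s_j^2),\qquad h_B=m'\prod_js_j^2 .$$
For any law of $(U,V)$ on $n$ sites, with states independent of each other and of $(U,V)$, define
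$$D_U=mn-H(U),\qquad D_V=mn-H(V),$$
$$D_A=H(A|\Sigma)-nh_A,\qquad D_B=nh_B-H(B|\Sigma).$$
The quantities $D_U,D_V,D_B$ are nonnegative.

In a *matching law*, $U$ is uniform and $V_{\pi_j(i),j}=U_{ij}\oplus e_j(i)$, for fixed permutations $\pi_j$ of the sites and fixed labels $e_j(i)\in\{0,1\}$. Every matching law has $D_U=D_V=D_A=0$.

We rely on the following result [3, Theorems 7.3 and 7.4], whose proof is completed in [4].

> From a Turing machine one can compute a finite set of generators and a Boolean formula $\Phi$ in statements "the word $w$ fixes the point $i$", with the following properties. If the machine halts, the generators can be assigned permutations of a finite set so that $\Phi$ holds at every point. Otherwise there is $\lambda>0$ such that, for every assignment on every finite set, $\Phi$ fails on at least a fraction $\lambda$ of the points.

In the terminology of [3], $\Phi$ is the conjunction of the challenges of positive probability in the subgroup test.

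**Lemma 1.** *From a Turing machine one can compute $(m,m',f)$ such that the following holds for every $\delta$. If the machine halts, some matching law has $D_B=0$. Otherwise there is $\gamma_0>0$ such that every matching law has $D_B\ge\gamma_0n$.*

*Proof.* We first put $\Phi$ in a normal form. Give each edge $i\to\pi_g(i)$ of each generator $g$ a binary label. A word, read from left to right, defines a walk from $i$. Say that the *atom* $[w,e]$ holds at $i$ if this walk is closed and its labels sum to $e$ modulo 2. An empty word is written as $gg^{-1}$.

Move all negations in $\Phi$ inward. Replace "$w$ fixes $i$" by $[w,0]$. Replace "$w$ moves $i$" by
$$\bigvee_{k=1}^3\big([g_k,0]\wedge[wg_kw^{-1},1]\big),$$
with three new generators for each such $w$. Each replacement implies the statement it replaces.

Conversely, suppose that $\Phi$ holds everywhere. Give the old generators zero labels, and color the nontrivial cycles of $w$ properly with three colors. Let $g_k$ be the identity, with label 0 exactly on color $k$. Then the new formula holds everywhere.

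The new formula has no negations, so it is a conjunction of *clauses*, each a disjunction of atoms. Replace each occurrence of a generator $g$ by a new generator $g'$, and add the clause $[g'g^{-1},0]$. Now no generator occurs twice in a clause. Each failure of an added clause affects a bounded number of walks. Hence all clauses can hold everywhere if the machine halts. Otherwise, for some $\lambda'>0$, every labeled assignment on $n$ points has at least $\lambda'n$ failures.

Next we define $f$. Make each generator a *control port*. For each clause, draw a root node, and for each of its atoms draw a closed path from the root that spells the word. A letter $g$ is an arrow along the path, and $g^{-1}$ is an arrow against it. At site $i$, a node reads $U_{ig}$ for an arrow $g$ that leaves it, and $V_{ig}$ for an arrow $g$ that enters it. The nodes check equations modulo 2:

- A node other than the root checks that its two bits sum to 0.
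- For each atom $[w,e]$, the root checks that the bits it reads at the two ends of the path sum to $e+1$.

Give each node a new *mask port*, and give each non-root node $y$ a new *carrier port* $j(y)$. The map $f$ has one output bit per node. At site $i$, node $y$ outputs $V_{i,j(y)}$, and the root outputs the sum of $U_{i,j(y)}$ over the other nodes of its clause. If an equation of a node fails, the $U$-bit of its mask port is added to its output.

Consider a matching law. For a clause and a site $i$, place the root at $i$ and each other node $y$ at $\pi_{j(y)}(i)$. These placements partition the $m'n$ output bits into *groups*. The equations of a group form an affine system in the independent control bits of $U$.

Each generator of the clause is read twice, at the two ends of its arrow. The two readings involve the same unknown exactly when the arrow is placed on an edge of that generator, and then their sum is the label of the edge. A set of equations in which all unknowns cancel is therefore a union of closed paths placed along edges. The equations of one such path add up to "the sum of the labels is $e+1$". So the system is inconsistent if and only if some atom holds at $i$ and its path is placed along its walk.

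If the machine halts, take an assignment that satisfies all clauses. Let $\pi_{j(y)}$ be the permutation obtained by following the path from the root to $y$. Every system is then inconsistent, so every group has a masked output for all values of the control bits. Without the masks, the only affine relation in a group involves the sum of all its outputs, and any mask destroys it. Distinct groups use distinct carrier and mask bits. Hence all outputs are independent and uniform, and $D_B=0$.

If the machine does not halt, at least $\lambda'n$ groups have a consistent system. In such a group, all equations hold with probability at least $2^{-m}$. The sum of its outputs is constant on this event and uniform outside it. All its sites are fully revealed with probability at least $\prod_js_j^{2m}$. Each such group thus loses an amount of entropy bounded away from zero. Subadditivity over the groups gives $D_B\ge\gamma_0n$. $\square$

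The next lemma passes from arbitrary laws to matching laws. Along a sequence of laws, $o(n)$ denotes a quantity whose ratio to the number of sites tends to zero.

**Lemma 2.** *Every law satisfies $D_A\ge-\delta(D_U+D_V)$. If $D_U,D_V,D_A,D_B$ are all $o(n)$ along a sequence of laws, then $D_B=o(n)$ along a sequence of matching laws.*

The proof is in Appendix A.

**Lemma 3.** *Take $(m,m',f)$ from Lemma 1. If the machine halts, some law has $D_U=D_V=D_A=D_B=0$. Otherwise there is $\gamma>0$ such that, for every $n$ and every law,*
$$D_A+D_B+2\delta(D_U+D_V)\ge\gamma n. \tag{2}$$

*Proof.* The first claim follows from Lemma 1. The left side of (2) is the sum of the nonnegative terms $D_A+\delta(D_U+D_V)$, $D_B$, $\delta D_U$ and $\delta D_V$. If no $\gamma$ exists, they are all $o(n)$ along some sequence. Lemma 2 then contradicts Lemma 1. $\square$

## IV. The Channel

Fix a rational point of $\Omega$. Let $\delta\le d/10$ be a small rational number, to be chosen in Section V as a function of $(d,\eta)$ only. Given a Turing machine, take $(m,m',f)$ from Lemma 1. The channel has one more parameter $\ell$, and we put $L=m\ell/\delta$. We let $\ell$ range over the multiples of an integer that makes all bit counts below integers.

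At each channel use the inputs are as follows.

- Transmitter 1 sends a mode $a\in\{-1,0,1\}$, an instruction $o:\{-1,1\}\to\{0,1,2\}$, a string of $4L/3$ data bits, and a key $K\in\{0,1\}^{2m\ell}$.
- Transmitter 2 sends a mode $b\in\{-1,1\}$, a string of $4L/3$ data bits, and the contents $(U,V)$ of $\ell$ sites.

The channel draws fresh states $\Sigma$ for these sites, and always outputs $(a,o,b,\Sigma)$. If $o(b)=k\ne0$, it is in the configuration *solo $k$*. Otherwise it is in the *cell* $(a,b)$. It delivers the first $c_kL-g_k\ell$ data bits of transmitter $k$, together with the extra output in the table.

| Configuration | $c_1$ | $c_2$ | $g_1$ | $g_2$ | Extra output |
|---|---|---|---|---|---|
| solo 1 | $4/3$ | $0$ | 0 | 0 | none |
| solo 2 | $0$ | $4/3$ | 0 | 0 | none |
| $(1,-1)$ | $1$ | $1-d+\eta$ | 0 | 0 | none |
| $(0,-1)$ | $1-d/5$ | $1-3d/4$ | 0 | 0 | none |
| $(-1,-1)$ | $1-d-\eta$ | $1$ | 0 | 0 | none |
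| $(1,1)$ | $1$ | $1-d-\eta$ | $2m-h_A+h_B$ | $h_A$ | $B,\ A\oplus K$ |
| $(0,1)$ | $1-d$ | $1$ | 0 | $m$ | $U$ |
| $(-1,1)$ | $1-d+\eta$ | $1$ | 0 | $m$ | $V$ |

This is a finite memoryless channel with rational transition probabilities, and it can be computed from the machine and $\ell$.

We call $c_k$ the *nominal rate*. In the cell $(a,b)$, the sign of $c_1-c_2$ is
$$\chi(a,b)=\begin{cases}a,&a\ne0,\\-b,&a=0.\end{cases}$$

## V. Outer Bound

We first need a lemma on the modes used by a code that satisfies (1). Put $\nu=E[N]/\tau_0$, and let use $i$ occupy the time interval $[(i-1)/\nu,i/\nu)$. Write $a_t,b_t,c_k(t)$ for the modes and nominal rates at time $t$. Let $T_k=N_k/\nu$, $T=\min_kT_k$ and $T'=\max_kT_k$. Then $E[T]=\tau_0$, and (1) says that
$$\mu_k:=E[T_k]/\tau_k\le1 .$$

Let $\chi=1$ if $T_1\le T_2$, in which case message 1 counts as decoded first. Let $\chi=-1$ otherwise. Define the surplus
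$$\xi_k=\int_0^{T_k}c_k(t)\,dt-\mu_k .$$
Write $\xi$ and $\xi'$ for the surpluses of the messages decoded first and second, and put
$$\Psi=\xi+\tfrac45\xi'-\tfrac1{20}(|\xi|+|\xi'|).$$

**Lemma 4.** *For every code satisfying (1) there is a number $\Delta\ge0$ such that*
$$E[\Psi]\le-d\Delta/20, \tag{3}$$
*and such that the following holds if $\Delta\le\Delta_0$. There is a fixed time $t_0<1$ at which each value of $\bar a=a_{t_0}$ and each value of $\bar b=b_{t_0}$ has probability at least $1/5$. Moreover $E[\rho]=O(\Delta)$, where $\rho$ is the sum of:*

1. *the time in $[0,1)$ spent outside the cell $(\bar a,\bar b)$;*
2. *the time in $[1,T')$ spent in the cell $(1,1)$;*
3. *$(1-T)^++1\{\bar a=1\}(T-1)^+$;*
4. *$1\{\chi\ne\chi(\bar a,\bar b)\}$.*

*The constant $\Delta_0>0$ and the implied constant depend only on $(d,\eta)$.*

The proof is in Appendix B. The lemma shows that a code with small surpluses must use the last three cells of the table, each with substantial probability and for almost all of $[0,1)$.

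**Theorem 5 (Outer bound).** *Let $\delta$ be small enough in terms of $(d,\eta)$, and suppose that the machine does not halt. Then there is $\epsilon>0$ such that, for all large $\ell$, no code satisfies (1), $P_e\le\epsilon$ and*
$$\log M_k\ge(1-\epsilon)\frac L{\tau_k}E[N_k],\qquad k=1,2 .$$
*In particular, $C^*\le(1-\epsilon)L/\tau_0$ for all large $\ell$.*

*Proof.* Suppose that there is a sequence of such codes with $\ell\to\infty$ and $\epsilon\to0$. They satisfy $\log M_k\ge(1-\epsilon)\mu_k\nu L$. Constants in $O(\cdot)$ depend only on $(d,\eta)$.

*Step 1: conditioning on the decoding times.* We use a change of measure of the kind found in [6], [17]. The *record* of a transmission consists of $N_1$, $N_2$, the correctness of each decision, and the values of $(a,o,b)$ up to use $\max(N_1,N_2,\lceil\nu\rceil)$. It has a prefix-free description of mean length $O(\nu)$.

For a record $q$, put $\iota=\log(1/\Pr(q))$. Then $E[\iota]=O(\nu)=o(\nu\ell)$. We write $z$ for any nonnegative function of the record whose mean tends to zero.

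Given $q$, the law of the messages and states is at divergence $\iota$ from the original product law. Writing $H_q$ for entropy given $q$, we get
$$H_q(W_k\mid W_{3-k},\Sigma)\ge\log M_k-\iota. \tag{4}$$

Fix $q$, the other message and the states. A channel output is then determined by at most $c_kL$ bits of transmitter $k$, and by $2m\ell=2\delta L$ more in the cell $(1,1)$. Let $\sigma_{11}$ be the time spent in that cell before $T'$. If the decisions are right, (4) gives
$$\xi_k\ge-2\delta\sigma_{11}-z. \tag{5}$$
Since $\xi_k\ge-1$, this holds for all records once the error indicator is added to $z$.

We have $E[\sigma_{11}]\le\tau_1+\tau_2\le3$. So (3) and (5) give $\Delta\le O(\delta)+o(1)$. For small $\delta$ and large $\ell$, the second part of Lemma 4 applies. Note that $\sigma_{11}\le\rho+1\{\bar a=\bar b=1\}$.

*Step 2: three runs with the same second message.* The mode $\bar a$ is a function of $W_1$, and $\bar b$ is a function of $W_2$. Draw one message $W_2$. For each $a\in\{-1,0,1\}$, run the code with this $W_2$, with fresh states, and with an independent message $W_1$ uniform on $\{\bar a=a\}$. We mark the runs by superscripts.

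Put $P_a=\Pr(\bar a=a)\in[1/5,3/5]$ and $\hat\rho=\sum_a\rho^a$. Then
$$E[\Psi]=E\Big[\sum_aP_a\Psi^a\Big],\qquad E[\hat\rho]=O(\Delta).$$
From now on $q$ is the triple of records. We still have $E[\iota]=O(\nu)$, and (4) holds in each run with a loss of at most $\log5$. We write $\succeq$ for an inequality that holds up to an error $O(\delta\hat\rho)+z$.

Call $q$ *good* if $\bar b=1$, all six decisions are right, and $\hat\rho\le1/2$. For small $\delta$ and large $\ell$, this has probability at least $1/10$. If $q$ is not good, then either a decision is wrong or $\sigma_{11}\le3\hat\rho$ in each run. In both cases (5) gives
$$\sum_aP_a\Psi^a\succeq0. \tag{6}$$

Fix a good $q$. Message 1 is decoded first in run 1, and message 2 is decoded first in the other runs. Let $\mathcal I$ be the set of uses that begin before time 1 and that, in every run $a$, lie in the cell $(a,1)$ and have index at most $N^a$. The definition of $\rho$ gives three bounds:

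- $\nu/2\le|\mathcal I|\le\nu+1$.
- In run 1, at most $2\hat\rho\nu$ of the first $N_1$ uses lie outside $\mathcal I$.
- In each run, at most $2\hat\rho\nu$ uses outside $\mathcal I$ and before $T'$ lie in the cell $(1,1)$.

Let $(U,V)$ be the contents of the $n=\ell|\mathcal I|$ sites sent during $\mathcal I$. They are the same in the three runs.

Transmitter 2 might use its other bits to describe these sites, so we condition on those bits. Let $Z$ consist of its data bits delivered in the first $N_1$ uses of run 1, together with its sites in those of these uses that lie outside $\mathcal I$. Let $Z_0$ be the part of $Z$ delivered during $\mathcal I$. The rest of $Z$ has $O(\hat\rho\nu L)$ bits, of which $O(\delta\hat\rho\nu L)$ are site bits.

Compute $D_U,D_V,D_A,D_B$ for the law of $(U,V)$ given $q$ and $Z$. Average over $Z$, divide by $\nu L$, and denote the results by bars. Lemma 3 gives
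$$\bar D_A+\bar D_B+2\delta(\bar D_U+\bar D_V)\ge\frac{\gamma\delta}{2m}. \tag{7}$$

These quantities use independent states. For the actual $A$ and $B$ on $\mathcal I$ in run 1, and the states $\Sigma$ of that run, we claim that
$$H_q(A|Z,\Sigma)=nh_A+\nu L\bar D_A,\qquad H_q(B|Z,\Sigma)=nh_B-\nu L\bar D_B, \tag{8}$$
up to errors of at most $\nu Lz$.

Indeed, the states outside $\mathcal I$ carry at most $\iota$ bits of information about $(W_2,\Sigma_{\mathcal I})$, so they can be dropped from the conditioning. Apply (F1) given $W_2$. It couples $\Sigma_{\mathcal I}$ with fresh states, independent of $W_2$, that differ from it on at most $\sqrt{n\iota}$ sites on average. Now apply (F2) to both terms of $H_q(A,\Sigma_{\mathcal I}|Z)-H_q(\Sigma_{\mathcal I}|Z)$, and likewise for $B$. The error per site is bounded and tends to zero with $\iota/n\le2\iota/(\nu\ell)$. This proves (8).

*Step 3: runs $0$ and $-1$.* Given $W_1$ and the states, $W_2$ is determined by the bits counted in Step 1. In run 0 these bits include $U$. They also include $Z_0$, because the cell $(0,1)$ delivers a longer prefix of the data of transmitter 2 than the cell $(1,1)$ does.

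In that count we can therefore replace the $mn$ bits of $U$ by $H_q(U|Z_0)$. This gives
$$\xi_2^0\succeq\frac{mn-H_q(U|Z_0)}{\nu L}.$$
The right side is nonnegative, and it is at least $\bar D_U-O(\hat\rho)$. It is therefore at least $2\delta(\bar D_U-O(\hat\rho))$. The same argument applies to $V$ in run $-1$. Together with (5), we obtain
$$\xi_2^0\succeq2\delta\bar D_U,\qquad\xi_2^{-1}\succeq2\delta\bar D_V,\qquad\xi_1^0\succeq0,\qquad\xi_1^{-1}\succeq0. \tag{9}$$

*Step 4: run $1$.* Given $W_1$ and the states, $W_2$ is determined by $Z$, by $A$, and by the remaining bits counted in Step 1 outside $\mathcal I$. The nominal rate credits $A$ with $nh_A$ bits. Thus (4) and (8) give
$$\xi_2^1\succeq-\bar D_A. \tag{10}$$

For message 1, consider the first $N_1$ uses. Let $F$ consist of $A\oplus K$ on $\mathcal I$, the delivered data bits of transmitter 1, and its keys outside $\mathcal I$. The length of $F$ is at most
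$$\nu L\int_0^{T_1}c_1(t)\,dt+n(h_A-h_B)+O(\delta\hat\rho\nu L).$$
Given $(\Sigma,Z,B)$, the string $F$ determines the first $N_1$ outputs. It therefore determines $W_1$, then the keys, and then $A$. So its length is at least
$$\begin{aligned}H_q(A,W_1|\Sigma,Z,B)&=H_q(A|\Sigma,Z,B)+H_q(W_1|\Sigma,Z,A)\\&\ge H_q(A|\Sigma,Z)-H_q(B|\Sigma,Z)+H_q(W_1|\Sigma,W_2).\end{aligned}$$
By (4) and (8),
$$\xi_1^1\succeq\bar D_A+\bar D_B. \tag{11}$$

*Step 5: conclusion.* We have $\Psi^1=\lambda\xi_1^1+\lambda'\xi_2^1$ with $\lambda\in[0.95,1.05]$ and $\lambda'\in[0.75,0.85]$. Put $w=P_1(\lambda-\lambda')\in[0.02,0.18]$. From (10), (11) and $\bar D_B\ge0$,
$$P_1\Psi^1\succeq w(\bar D_A+\bar D_B).$$
From (9),
$$P_0\Psi^0+P_{-1}\Psi^{-1}\succeq0.19\cdot2\delta(\bar D_U+\bar D_V).$$
By (7), every good $q$ therefore has $\sum_aP_a\Psi^a\succeq\gamma\delta/(100m)$. Averaging with (6), and using (3), we get
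$$-\frac{d\Delta}{20}\ge E[\Psi]\ge\frac{\gamma\delta}{1000m}-O(\delta\Delta)-o(1).$$
Choose $\delta$ so that the term $O(\delta\Delta)$ is at most $d\Delta/20$. This choice does not depend on the machine, and it gives a contradiction. $\square$

## VI. Achievability and Coding Scheme

**Theorem 6.** *If the machine halts, then $(L/\tau_1,L/\tau_2)\in\mathcal C_{r_1,r_2}$ for every admissible $\ell$. Hence $C^*\ge L/\tau_0$.*

*Proof.* Two bits of $W_1$ select $\bar a=1,0,-1$ with probabilities $1/4,1/2,1/4$. One bit of $W_2$ selects $\bar b$ uniformly. Time is measured in units of $\nu$ uses.

Transmitter 2 always sends the mode $\bar b$. Until time 1, transmitter 1 sends the mode $\bar a$ with $o\equiv0$. Afterwards it acts as follows.

- If $\bar a=1$, it requests solo 2. If $\bar a=-1$, it requests solo 1.
- If $\bar a=0$, it sends $a=1$ and $o(1)=1$. It sets $o(-1)=0$ until time $1+d/5$, and $o(-1)=2$ from then on.

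The receiver learns $(\bar a,\bar b)$ from the first output. It decodes message $k$ when the integral of $c_k$ reaches 1, which happens at these times:

| $(\bar a,\bar b)$ | $T_1$ | $T_2$ |
|---|---|---|
| $(1,b)$ | $1$ | $1+\frac34(d+\eta b)$ |
| $(-1,b)$ | $1+\frac34(d-\eta b)$ | $1$ |
| $(0,1)$ | $1+\frac34d$ | $1$ |
| $(0,-1)$ | $1+\frac d5$ | $1+\frac d5+\frac{3d}{80}(11+4d-4\eta)$ |

Each row has probability $1/4$. Hence $E[T]=\tau_0$ and $E[T_k]=\tau_k$, and (1) holds with equality.

For each value of $\bar a$, and for each value of $\bar b$, draw a random codebook with $2^{\lfloor(1-\epsilon)\nu L\rfloor}$ words. Data bits and keys are independent and uniform. The sites are drawn independently of them, in independent blocks with the law of Lemma 3. If that law has $n_0$ sites, we treat $n_0$ uses as one letter. We choose $\nu$ so that all the times above fall between letters.

Outside the cell $(1,1)$, input $k$ has mutual information $c_kL$ per use with the output, without knowledge of the other input. In the cell $(1,1)$, the key contributes
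$$2m-\frac{H(A|B,\Sigma)}{n_0}=2m-h_A+h_B$$
bits per site, so the same is true for input 1. Given input 1, the sites contribute $h_A$ bits each, so input 2 has conditional mutual information $c_2L$. This cell occurs only when message 1 is decoded first.

Each message has thus accumulated $\nu L$ bits of mutual information by its decoding time. Successive typicality decoding has vanishing average error as $\nu\to\infty$, for each of the six pairs $(\bar a,\bar b)$. The decoding times do not depend on the codebooks. We may therefore fix codebooks with small error, and then let $\epsilon\to0$. $\square$

## VII. Comments on the Region

**Theorem 7.** *Let $(r_1,r_2)\in\Omega$ be rational, and let $c\ge0$. Consider algorithms whose input is a two-user channel with finite alphabets and rational transition probabilities.*

1. *No algorithm prints, for every channel, a sequence of rational upper bounds on $C^*$ whose infimum is at most $C^*+c$. In particular, no algorithm approximates $C^*$ within $c$ bits on all channels.*
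2. *The set of pairs formed by a channel and a rational point outside its region $\mathcal C_{r_1,r_2}$ is not recursively enumerable.*
3. *On some channel, one coin of bias $1/4$ shared by the transmitters increases $C^*$ by more than $c$ bits.*

*Proof.* Suppose that the algorithm in the first claim exists. Given a Turing machine, run the algorithm in parallel on the channels of Section IV, for all admissible $\ell$. Stop when one of these runs prints a bound below its value of $L/\tau_0$.

If the machine halts, this never happens, by Theorem 6. Otherwise it happens for large $\ell$, by Theorem 5, since $\epsilon L/\tau_0$ eventually exceeds $c$. The machines that do not halt would then be recursively enumerable, which is false. An estimate within $c$ bits gives an upper bound within a constant, so it cannot be computed either.

The same argument, applied to the points $(L/\tau_1,L/\tau_2)$, proves the second claim.

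For the third claim, take a machine that does not halt. In the scheme of Section VI, let the shared coin decide whether $\bar a=1$. If it does, let transmitter 2 use $\bar b=-1$, and set $T_2=1+3d/4$. Otherwise transmitter 1 uses a ternary message digit to choose $\bar a=0$ or $-1$ with probabilities $2/3$ and $1/3$, and $\bar b$ is uniform.

The mean decoding times are unchanged, and the cell $(1,1)$ never occurs. Uniform sites therefore achieve $(L/\tau_1,L/\tau_2)$. By Theorem 5, the gain is at least $\epsilon L/\tau_0$ for all large $\ell$. $\square$

A single-letter formula of the usual kind would express $C^*$ as a maximum, over a product of probability simplices, of a minimum of rational linear combinations of entropies. If the sizes of the simplices are computable, a grid search evaluates the formula to any precision. Theorem 7 therefore excludes all such formulas, including those over a computable number of channel letters. In particular, the single-letter region of [15] differs from $\mathcal C_{r_1,r_2}$ by an unbounded amount as the channel varies.

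The result does not depend on the finer points of Definition 1. Theorem 5 covers codes of every length, while the codes of Theorem 6 are arbitrarily long and meet (1) with equality. One may therefore require $E[N_k]\to\infty$ or $E[N_1]/E[N_2]=r_2/r_1$, as is done in parts of [15].

## VIII. Concluding Remarks

Our alphabets grow with the Turing machine. Theorem 7 excludes one method for all channels, and it leaves room for exact solutions on particular channels or with shared randomness.

We have not determined the full set of parameters for which the theorem holds. The proof also uses all three means $E[N_1]$, $E[N_2]$ and $E[N]$ to force three behaviors on transmitter 1. It does not decide whether the trade-off between $E[N_1]$ and $E[N_2]$ alone, for given message sizes, is computable.

## Appendix A: Proof of Lemma 2

Index the bits of $U$ by $u$ and those of $V$ by $v$. Write $s_u,s_v$ for their reveal probabilities. For $x,y\in[0,2]$, let $S$ contain each $u$ with probability $xs_u$, and let $S'$ contain each $v$ with probability $ys_v$, all independently. Put $\kappa=\sum_js_j^2$ and
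$$F(x,y)=H(U_S,V_{S'}|S,S'),\qquad F_0(x,y)=n(x+y)\sum_js_j-n\kappa xy .$$
Then $D_A=F(1,1)-F_0(1,1)$.

*Step 1: the inequality.* Order the bits of $U$ by decreasing $s_u$. For any $R$ such that $(U,R)$ is independent of $S$, the chain rule gives
$$H(U_S|R,S)\ge\sum_uxs_uH(U_u|U_{<u},R)=H(U_{S_*}|R,S_*).$$
Here $S_*=\{u:xs_u>\theta\}$, with $\theta$ independent and uniform on $[0,1]$. This is the standard bound by the Lovász extension [12].

Apply it to $U$, and then to $V$ with an independent threshold set $S'_*$. The two threshold sets are nested as sets of indices, so the larger one has mean size $F_0(x,y)$. Also, $H(U_{S_*})\ge|S_*|-D_U$ for each nonempty value of $S_*$, and $S_*$ is nonempty with probability $x\delta$. The same holds for $V$. Keeping only the larger set, we obtain
$$F(x,y)\ge F_0(x,y)-\delta(xD_U+yD_V). \tag{12}$$
At $x=y=1$ this is the first claim.

*Step 2: pairwise information.* Now assume that $D_U,D_V,D_A,D_B$ are $o(n)$. Constants may depend on $m$ and $\delta$. For any set function $\phi$,
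$$\partial_xE[\phi(S)]=\sum_u\tilde s_uE[\phi(S\cup\{u\})-\phi(S)],\qquad\tilde s_u=\frac{s_u}{1-xs_u}. \tag{13}$$
The same formula holds in $y$, with $\tilde s_v=s_v/(1-ys_v)$. With $Z=(S,S',U_S,V_{S'})$, differentiating twice gives
$$-\partial_x^2F=\sum_{u\ne u'}\tilde s_u\tilde s_{u'}I(U_u;U_{u'}|Z),\qquad-\partial_x\partial_yF=\sum_{u,v}\tilde s_u\tilde s_vI(U_u;V_v|Z),$$
and similarly for $\partial_y^2F$.

So $G=(F-F_0)/n$ is concave in each variable. By (12) we have $G\ge-o(1)$, and by assumption $G(1,1)=o(1)$. Apply $G(x,1)+G(2-x,1)\le2G(1,1)$, and then the same inequality in $y$. This gives $\varepsilon:=\sup|G|\to0$.

We condition on a sparse random set of bits, a device used in [14], [16]. Choose $\zeta\to0$ so slowly that $\varepsilon=o(\zeta^2)$ and $D_U+D_V\le\zeta n$. Draw $(x,y)$ uniformly from $[\zeta,2\zeta]^2$ and include it in $Z$.

On this square, concavity bounds the first derivatives of $G$ by $2\varepsilon/\zeta$. The mean of each second derivative is therefore $O(\varepsilon/\zeta^2)=o(1)$. Write $h_u$ and $I_{uv}$ for entropies and mutual informations given the value of $Z$. We have shown that
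$$E\sum_{u\ne u'}I_{uu'}+E\sum_{v\ne v'}I_{vv'}=o(n),\qquad E\sum_{u,v}s_us_vI_{uv}=\kappa n+o(n). \tag{14}$$
The variable $Z$ reveals $O(\zeta n)$ bits on average. Hence, at every $(x,y)$ in the square,
$$E\sum_u(1-h_u)+E\sum_v(1-h_v)=O(\zeta n). \tag{15}$$

*Step 3: nearly determined bits.* Fix $\epsilon\in(0,1)$. The quantity $\psi_u=\min(h_u,\epsilon)$ is a concave function of the conditional law of $U_u$. Revealing $V_v$ thus lowers its conditional mean by a nonnegative amount. If $h_u\le\epsilon$, this amount is at least $I_{uv}$.

Apply (13) in $y$ to $E[\psi_u]$, and integrate over $[\zeta,2\zeta]$. Since $\epsilon h_u\le\psi_u\le\epsilon$, (15) bounds the total decrease of $\sum_uE[\psi_u]$ by $O(\epsilon\zeta n)$. Therefore
$$E\sum_{u:\,h_u\le\epsilon}\ \sum_vI_{uv}=O(\epsilon n). \tag{16}$$
The same holds with $U$ and $V$ exchanged.

*Step 4: covariances.* Regard the bits as signs, and let $c_{uv},c_{uu'},c_{vv'}$ be their covariances given $Z$. By Pinsker's inequality and (14), the off-diagonal sums $\sum c_{uu'}^2$ and $\sum c_{vv'}^2$ have mean $o(n)$.

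A covariance matrix is a Gram matrix, and $\|P^{\mathsf T}Q\|_F^2\le\|P^{\mathsf T}P\|_F\|Q^{\mathsf T}Q\|_F$. So, for nonnegative weights,
$$\sum_{u,v}w_uw_vc_{uv}^2\le\Big(\sum_{u,u'}w_uw_{u'}c_{uu'}^2\Big)^{1/2}\Big(\sum_{v,v'}w_vw_{v'}c_{vv'}^2\Big)^{1/2}. \tag{17}$$
With the weights $s$, this gives
$$E\sum s_us_vc_{uv}^2\le\kappa n+o(n). \tag{18}$$

Call a bit *exceptional* if its entropy is below $1-\sqrt\zeta$, or if it has covariance at least $1/2$ in absolute value with another bit of the same string. By (15) and the off-diagonal bounds, there are $o(n)$ exceptional bits on average. Use their indicator as the weight on one side of (17). It follows that the pairs with an exceptional member contribute $o(n)$ to $E\sum c_{uv}^2$.

We next compare information with covariance. For two signs $X,X'$ with means $\alpha,\alpha'$ and covariance $c$, the density of their law relative to the product of the marginals is
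$$1+c\,\frac{(X-\alpha)(X'-\alpha')}{(1-\alpha^2)(1-\alpha'^2)}.$$
Hence $I(X;X')/c^2$ extends to a uniformly continuous function of $(\alpha,\alpha',c)$ when the means stay away from $\pm1$. At zero means it equals
$$\sum_{k\ge1}\frac{c^{2k-2}}{2k(2k-1)\ln2}\le1-\frac{1-c^2}4 ,$$
because the coefficients sum to 1 and the first is below $3/4$.

Thus $I_{uv}=O_\epsilon(c_{uv}^2)$ if both entropies exceed $\epsilon$. If neither bit is exceptional, then
$$I_{uv}\le c_{uv}^2\big(1-\tfrac14(1-c_{uv}^2)+o(1)\big).$$
Insert these bounds and (16) into (14), and then let $\epsilon\to0$. In view of (18), we obtain
$$E\sum s_us_vc_{uv}^2=\kappa n+o(n),\qquad E\sum c_{uv}^2(1-c_{uv}^2)=o(n). \tag{19}$$

*Step 5: the matching.* Let $\mathcal M$ be the set of pairs $(u,v)$ of non-exceptional bits with $|c_{uv}|\ge0.9$. If $u$ had two partners $v,v'$, some combination $\pm V_v\pm V_{v'}$ would have variance at least $1.8^2$. This would give $|c_{vv'}|>1/2$. The same applies to $v$, so $\mathcal M$ is a matching.

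By (19),
$$E\sum_{\mathcal M}s_us_v\ge\kappa n-o(n),\qquad E\sum_{\mathcal M}(1-|c_{uv}|)=o(n).$$
On the other hand,
$$2\kappa n-2\sum_{\mathcal M}s_us_v=\sum_{\mathcal M}(s_u-s_v)^2+\sum_{\text{unmatched bits}}s^2 .$$
The $s_j$ are distinct and positive. So, on average, all but $o(n)$ bits are matched within their own port.

The means of two signs satisfy $|\alpha\alpha'|\le1-|c|$. Hence the product $U_uV_v$ differs from the sign of $c_{uv}$ with probability at most $1-|c_{uv}|$.

Conditioning on $Z$ raises the means of the nonnegative quantities $D_U$ and $D_B$ by $O(\zeta n)$. We can therefore fix a value of $Z$ for which these two quantities and all the matching errors above are $o(n)$. Complete the pairs within each port to a labeled permutation. By (F1), we can make $U$ uniform by changing $o(n)$ bits on average. The resulting matching law is then coupled with the conditional law so that $o(n)$ sites differ on average. By (F2), it has $D_B=o(n)$. $\square$

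## Appendix B: Proof of Lemma 4

Put $\chi_t=\chi(a_t,b_t)$. Call a time $t<T$ *wasted* if the configuration is solo or if $\chi_t\ne\chi$. Call a time in $[T,T')$ wasted unless the configuration is solo for the message decoded second. Let $\omega$ be the total wasted time, and define
$$\Lambda=\omega+\sum_k(1-\mu_k+|\xi_k|),\qquad\Delta=E[\Lambda].$$
In Steps 1–3, the implied constants are absolute. We use $\eta\le d/100$.

*Step 1: a linear bound.* Let $c,c'$ be the nominal rates of the messages decoded first and second. The table of Section IV gives, for $t<T$,
$$c+\tfrac45c'\le\tfrac95-\tfrac45d-\tfrac45\eta a_tb_t-\tfrac d{10}1\{t\text{ wasted}\}.$$
For $T\le t<T'$ it gives
$$\tfrac45c'\le\tfrac{16}{15}-\tfrac d{10}1\{t\text{ wasted}\}.$$
The integrals of the two left sides add up to at least $\tfrac95-\sum_k(1-\mu_k)+\xi+\tfrac45\xi'$.

Take expectations. We have $E[T'-T]=\mu_1\tau_1+\mu_2\tau_2-2\tau_0$, $\tfrac{16}{15}\tau_k-1\ge d/10$, and
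$$(\tfrac95-\tfrac45d)\tau_0+\tfrac{16}{15}(\tau_1+\tau_2-2\tau_0)=\tfrac95-\tfrac{\eta d}{25}.$$
It follows that
$$E[\Psi]+\frac d{10}\Delta+\frac45\eta J\le0,\qquad J:=\frac d{20}+E\int_0^Ta_tb_t\,dt. \tag{20}$$

*Step 2: consequences of the mean decoding times.* Write
$$p_t=\Pr(a_t=0),\qquad\beta_t=E[b_t],\qquad\epsilon_t=\Pr(\chi_t\ne\chi),\qquad\beta=\Big(\int_0^1\beta_t^2\,dt\Big)^{1/2}.$$
Let $\sigma$ be the time before $T$ spent in the cell $(0,-1)$. At every other unwasted time before $T$ we have $c=1$. Hence
$$T=1+d\sigma/5+O(\Lambda). \tag{21}$$
Since $E[T]=1+d/20$, this gives
$$E(1-T)^+=O(\Delta),\qquad E(T-1)^+=\frac d{20}+O(\Delta),\qquad E[\sigma]=\frac14+O(\Delta/d). \tag{22}$$
Consequently
$$\int_0^1\epsilon_t\,dt=O(\Delta),\qquad\int_0^1p_t\,dt\ge E[\sigma]-E(T-1)^+\ge\frac15-O(\Delta/d). \tag{23}$$

On the event $\chi=-1$ we have $\sigma\le\omega$, so $T=1+O(\Lambda)$. The definition of $\xi_1$ then gives
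$$\tfrac43(T_1-T)=d+\eta\int_0^1a_tb_t\,dt+O(\Lambda).$$
The left side vanishes on $\chi=1$, and its mean is $d/2+O(\Delta)$.

The modes $a_t$ and $b_t$ are independent, so $E[a_tb_t1\{\chi_t=-1\}]=-\Pr(a_t=-1)\beta_t$. Using (23) to replace $\chi$ by $\chi_t$, we get $d\,|\Pr(\chi=-1)-\tfrac12|\le\eta\beta+O(\Delta)$. Thus
$$|E[\chi]|\le\beta/50+O(\Delta/d). \tag{24}$$

*Step 3: a lower bound on $J$.* Define the nonnegative quantities
$$Q=\int_0^1p_t\beta_t^2\,dt,\qquad J'=E\int_1^{\max(T,1)}(1+a_tb_t)\,dt .$$
Independence gives $E[a_t]=E[\chi_t]+p_t\beta_t$, and so $E[a_tb_t]=p_t\beta_t^2+\beta_tE[\chi_t]$. By (22)–(24),
$$J\ge Q-\beta^2/50+J'-O(\Delta/d). \tag{25}$$

Let $\phi$ be the least probability with which a function of $W_1$ can differ from $\chi$. For $\chi_t$ in place of $\chi$, this probability is $p_t(1-|\beta_t|)/2$. Therefore
$$|2\phi-p_t(1-|\beta_t|)|\le2\epsilon_t. \tag{26}$$
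One direction of (26) gives $Q\ge2\phi\beta^2-O(\Delta)$. The other direction, with $2(1-|\beta_t|)\ge1-\beta_t^2$ and (23), gives
$$4\phi+Q\ge\tfrac15-O(\Delta/d). \tag{27}$$
Since $\beta\le1$, these two bounds yield
$$3Q\ge(4\phi+Q)\beta^2-O(\Delta)\ge\beta^2/5-O(\Delta/d).$$
Inserting this in (25), we find an absolute constant $K_0$ such that
$$J\ge\beta^2/30+J'-K_0\Delta/d. \tag{28}$$
Set $c_0=\min\{1/100,\,1/(16K_0)\}$. Then (20) and (28) give (3).

*Step 4: the modes are nearly constant.* From here on, constants may depend on $(d,\eta)$, and $\Delta$ is small. Since $|E[\Psi]|=O(\Delta)$, (20) and (28) also give $\beta^2+J'=O(\Delta)$.

By (23), there is $t_0<1$ with $\epsilon_{t_0}+\beta_{t_0}^2=O(\Delta)$. By (26), (27) and $Q\le\beta^2$, we have $p_{t_0}\ge1/10-O(\Delta)$. So we may assume that $\Pr(\bar a=0)\ge1/20$ and $|E[\bar b]|\le1/3$.

For $t<1$, let $x=\Pr(\chi_t\ne\chi_{t_0})\le\epsilon_t+\epsilon_{t_0}$. We claim that
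$$\Pr(a_t\ne\bar a)+\Pr(b_t\ne\bar b)=O(x).$$
It suffices to treat $x<1/60$. Any two of the functions $1$, $-1$ and $-\bar b$ of $W_2$ differ with probability at least $1/3$.

Some message $w_1$ with $\bar a=0$ has conditional disagreement probability at most $20x<1/3$. For this message we must have $a_t=0$, and hence $\Pr(b_t\ne\bar b)\le20x$. It follows that $\Pr(\chi(a_t,\bar b)\ne\chi(\bar a,\bar b))\le21x$, and so $\Pr(a_t\ne\bar a)\le63x$. This proves the claim.

We can now bound the mean of each term of $\rho$ by $O(\Delta)$.

1. For the first term, use the claim and (23). The solo time in $[0,1)$ is at most $\omega+(1-T)^+$.
2. The mean of the second term is at most $J'+E[\omega]$.
3. On $\bar a=1$, the time $\sigma$ is at most the first term plus $\int_1^{\max(T,1)}(1+a_tb_t)\,dt$. Now apply (21) and (22).
4. The mean of the fourth term is $\epsilon_{t_0}$.

The same estimates give $E[\sigma]=\Pr(\bar a=0)\Pr(\bar b=-1)+O(\Delta)$. We have $E[\bar b]=O(\sqrt\Delta)$, so (22) gives $\Pr(\bar a=0)=1/2+O(\sqrt\Delta)$. Finally, $E[\bar a]=E[\chi_{t_0}]+p_{t_0}\beta_{t_0}=O(\sqrt\Delta)$ by (24).

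The laws of $\bar a$ and $\bar b$ are thus within $O(\sqrt\Delta)$ of $(1/4,1/2,1/4)$ and $(1/2,1/2)$. Taking $\Delta_0$ small completes the proof. $\square$
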